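# AN ELIMINATION PROOF OF COTTLE'S THEOREM ON POSITIVELY BOUNDED JACOBIANS

Claude

*Autonomous unpublished manuscript*

## CHAPTER I

## INTRODUCTION

### I-1. The Complementarity Problem

Let $W$ be a mapping of real $N$-space, or of its nonnegative orthant, into real $N$-space. The subject of this report is the problem

(1)  find $z$ such that $z\ge 0,\quad W(z)\ge 0,\quad zW(z)=0.$

It is now called the *nonlinear complementarity problem*. Its solutions are the feasible vectors of value zero in the program

(2)  minimize $zW(z)$ subject to $W(z)\ge 0,\ z\ge 0,$

and any such vector is optimal.

The main theorem of Cottle's report [1, V-(9)] says that (1) has a solution if $W:R^N\to R^N$ is continuously differentiable and its Jacobian matrix is *positively bounded*. This means that all its principal minors stay between two fixed positive numbers. Our purpose is to give a short proof of that theorem from first principles.

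### I-2. Earlier Work and the Results of This Report

Cottle's proof is a principal pivoting procedure. It requires a global implicit function for each pivot, a formula for the principal minors after a pivot, an invariance theorem, and a termination argument on two levels. It also assumes nondegeneracy, and refers to perturbation techniques for the removal of that assumption [1, V-(7)].

Megiddo and Kojima [10] gave a new proof and obtained uniqueness as well. Theirs is the closest earlier work. They study when the mapping $x\mapsto W(x^+)-x^-$, later called the normal map [13], is a homeomorphism. Their paper draws on topology and on the univalence theory of Gale and Nikaido [5].

Two other approaches start from positivity of the principal minors. Kojima and Saigal [9] use degree theory and a condition at infinity. Habetler and Kostreva [6] give a finite algorithm for P-functions whose principal subsystems are solvable. To apply it to Cottle's mappings, one must first establish both of those properties. (The descriptions of works other than [1] rest on abstracts, reference lists and memory, not on a line-by-line comparison with the full texts.)

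The existence theorems for strongly monotone mappings [7] and uniform P-functions [11] do not include Cottle's. Both hypotheses imply that, for some $c>0$,
$$\max_i\, z_i\,(W_i(z)-W_i(0))\ \ge\ c\|z\|^2\qquad\text{for all } z\ge0 .$$
The mapping $W(z)=(z_1-z_2^2,\ z_2)$ violates this at $z=(t^2,t)$ for large $t$, although every principal minor of its Jacobian matrix equals 1.

The proof in Chapter II has two steps. First, a single induction shows that a system of equations can be solved one unknown at a time if certain difference quotients are bounded below by a positive constant. Second, Cramer's rule shows that for the normal map these quotients are ratios of principal minors. Beyond elementary continuity arguments, the only tools are the intermediate value theorem and Cramer's rule. No use is made of pivoting, nondegeneracy, the implicit function theorem, the Gale–Nikaido theorem, or any fixed point, degree or invariance of domain theorem.

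The argument gives uniqueness along with existence. It needs $W$ only to be differentiable, with a positively bounded Jacobian matrix, on the nonnegative orthant. We claim no priority for these strengthenings; compare [10].

Successive elimination is also an old idea. Conditions on leading principal minors were proposed by Samuelson [14], and yield global inversion theorems for smooth mappings in the work of Nikaido [12] and of Fujisawa and Kuh [2]. There are related theorems for piecewise linear [3], piecewise smooth [8] and tame [4] mappings. The simplification offered here is to state the Fujisawa–Kuh "ratio condition" for pairs of nearby points instead of for derivatives. In that form it passes to the reduced system with no calculation, and it applies even where the normal map is not differentiable. None of the results just cited is used in the proof.

### I-3. Notation and Conventions

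The nonnegative orthant is $R^N_+$, the scalar product of $z$ and $w$ is $zw$, and $\|z\|$ is the Euclidean norm. Vector inequalities are read componentwise. The vectors $x^+$ and $x^-$ have components $\max(x_i,0)$ and $\max(-x_i,0)$, so that $x=x^+-x^-$.

For a matrix $A$ of order $N$ and $S\subseteq\{1,\dots,N\}$, we write $|A_S|$ for the principal minor formed from the rows and columns in $S$. The empty minor equals 1.

A mapping $W:R^N_+\to R^N$ is *differentiable* if for each $z\in R^N_+$ there is a matrix $J_W(z)$ such that

(3)  $W(v)-W(z)=J_W(z)(v-z)+r(v),\qquad \|r(v)\|/\|v-z\|\to0$ as $v\to z$ in $R^N_+$.

Such a mapping is continuous.

(4) **Definition** (Cottle). The Jacobian matrix is *positively bounded* if there is a number $\delta$, $0<\delta<1$, such that $\delta\le |J_W(z)_S|\le\delta^{-1}$ for every $S$ and every $z$ in the domain of $W$.

Formulas and statements share one sequence of numbers in each chapter. Thus I-(3) means item (3) of Chapter I.

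## CHAPTER II

## SOLUTION BY SUCCESSIVE ELIMINATION

### II-1. An Elimination Lemma

When the $k$-th equation of a system is solved for the $k$-th unknown, the earlier equations are kept satisfied and the later unknowns are held fixed. The following definition describes two points related in this way.

(1) **Definition.** Let $F:R^N\to R^N$ and $1\le k\le N$. Two points $x,y$ form a *$k$-pair* for $F$ if
$$F_i(x)=F_i(y)\ \text{ for } i<k,\qquad x_k\ne y_k,\qquad x_j=y_j\ \text{ for } j>k .$$
The *slope* of the pair is $(F_k(y)-F_k(x))/(y_k-x_k)$.

(2) **Lemma.** *Let $F:R^N\to R^N$ be continuous and let $\epsilon>0$. Suppose each point $x$ has a neighborhood $U_x$ such that, for every $k$, every $k$-pair $x,y$ with $y\in U_x$ has slope at least $\epsilon$. Then $F$ has exactly one zero.*

**Proof.** We use induction on $N$. Write points as $(t,u)$ with $t\in R$ and $u\in R^{N-1}$. Any two distinct points with the same $u$ form a 1-pair. It follows that

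(3)  $F_1(b,u)-F_1(a,u)\ge\epsilon\,(b-a)$ whenever $a\le b$.

Indeed, by continuity there is a largest $c\in[a,b]$ with $F_1(c,u)-F_1(a,u)\ge\epsilon(c-a)$. If $c<b$, the hypothesis at $(c,u)$ would give a larger one.

By (3) and the intermediate value theorem, $F_1(\cdot,u)$ has exactly one zero, $h(u)$. This settles the case $N=1$.

Let $N>1$. Since $F_1(h(v),v)=0$, inequality (3) gives
$$\epsilon\,|h(v)-h(u)|\le|F_1(h(u),v)| ,$$
and the right-hand side tends to $0$ as $v\to u$. Hence the mappings
$$p(u)=(h(u),u),\qquad G(u)=\bigl(F_2(p(u)),\dots,F_N(p(u))\bigr)$$
are continuous.

If $u,v$ is a $k$-pair for $G$, then $p(u),p(v)$ is a $(k+1)$-pair for $F$ with the same slope, because $F_1$ vanishes at both points. Thus $G$ satisfies the hypothesis of the lemma, with the neighborhoods $p^{-1}(U_{p(u)})$. By induction it has exactly one zero. The zeros of $F$ are precisely the points $p(u)$ with $G(u)=0$, so $F$ has exactly one zero. ∎

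### II-2. The Main Theorem

(4) **Theorem.** *Let $W:R^N_+\to R^N$ be differentiable, with a positively bounded Jacobian matrix. Then there is exactly one vector $\hat z\ge0$ with $W(\hat z)\ge0$ and $\hat zW(\hat z)=0$.*

Cottle's theorem follows on restricting his mapping to $R^N_+$.

**Proof.** Define the continuous mapping
$$F(x)=W(x^+)-x^-,\qquad x\in R^N .$$
If $F(x)=0$, then $W(x^+)=x^-$, so $x^+$ solves I-(1). Conversely, if $z$ solves I-(1), then $z_iW_i(z)=0$ for each $i$. The point $x=z-W(z)$ therefore has $x^+=z$ and $x^-=W(z)$, and is a zero of $F$. So it suffices to verify the hypothesis of (2). We do this with $\epsilon=\delta^2/4$.

Fix $x$ and put $z=x^+$. Following Carathéodory, we absorb the remainder in I-(3) into the matrix. For $v\ne z$, let $A(v)$ be obtained by adding $r_i(v)(v_j-z_j)/\|v-z\|^2$ to the $(i,j)$ entry of $J_W(z)$, and let $A(z)=J_W(z)$. Then

(5)  $W(v)-W(z)=A(v)(v-z),\qquad A(v)\to J_W(z)$ as $v\to z$.

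We can therefore choose a neighborhood $U_x$ so that for all $y\in U_x$:

 (a) $x_jy_j\ge0$ for every $j$;

 (b) every principal minor of $A=A(y^+)$ lies between $\delta/2$ and $2/\delta$.

Take $y\in U_x$ and let $S=\{j: x_j\ge0,\ y_j\ge0\}$. For $j\in S$ we have $y_j^+-x_j^+=y_j-x_j$ and $x_j^--y_j^-=0$. For $j\notin S$, condition (a) makes both $x_j$ and $y_j$ nonpositive, so $y_j^+-x_j^+=0$ and $x_j^--y_j^-=y_j-x_j$. Hence, by (5),

(6)  $F(y)-F(x)=A(y^+-x^+)+(x^--y^-)=B(y-x),$

where column $j$ of $B$ is column $j$ of $A$ if $j\in S$, and column $j$ of the identity matrix otherwise.

Let $B_k$ be the leading submatrix of $B$ of order $k$, let $b_k$ be its determinant, and put $b_0=1$. Expansion along the identity columns gives
$$b_k=|A_{S\cap\{1,\dots,k\}}| ,$$
so every $b_k$ lies between $\delta/2$ and $2/\delta$.

If $x,y$ is a $k$-pair, the first $k$ equations of (6) read
$$B_k\begin{pmatrix}y_1-x_1\\ \vdots\\ y_{k-1}-x_{k-1}\\ y_k-x_k\end{pmatrix}=\begin{pmatrix}0\\ \vdots\\ 0\\ F_k(y)-F_k(x)\end{pmatrix}.$$
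Cramer's rule for the last unknown gives $y_k-x_k=(F_k(y)-F_k(x))\,b_{k-1}/b_k$. That is,

(7)  $\dfrac{F_k(y)-F_k(x)}{y_k-x_k}=\dfrac{b_k}{b_{k-1}} .$

The slope is thus at least $\delta^2/4$, and Lemma (2) applies. ∎

### II-3. A Weaker Hypothesis

The two bounds on the minors served only to make the quotient (7) well defined and to bound it below. This can be assumed directly, in the manner of [2].

(8) **Corollary.** *Let $W:R^N_+\to R^N$ be differentiable. Suppose there is an $\eta>0$ such that*

(9)  $|J_W(z)_{T\cup\{k\}}|\ \ge\ \eta\,|J_W(z)_T|$

*for all $z\ge0$, all $k$, and all $T\subseteq\{1,\dots,k-1\}$. Then I-(1) has exactly one solution.*

**Proof.** Starting from the empty minor and adjoining indices in increasing order, we see from (9) that all principal minors of $J_W(z)$ are positive. In the proof of (4) we may therefore replace (b) by the requirement that $A$ have positive principal minors and satisfy (9) with $\eta/2$ in place of $\eta$. The quotient (7) then equals 1 if $k\notin S$, and is at least $\eta/2$ if $k\in S$. Lemma (2) applies with $\epsilon=\min(1,\eta/2)$. ∎

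(10) **Remark.** A positively bounded Jacobian matrix satisfies (9) with $\eta=\delta^2$, but (9) is strictly weaker. For any constants $q_1,q_2$, let
$$W(z)=(z_1+z_2+q_1,\ \ e^{z_1+z_2}+z_2+q_2).$$
The minors on $\{1\}$, $\{2\}$ and $\{1,2\}$ are $1$, $1+e^{z_1+z_2}$ and $1$. They have no upper bound, yet (9) holds with $\eta=1$. Apart from the constants and the order of the indices, this is the example used in [1, V-1] to show that a principal pivot can destroy a lower bound on the minors.
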